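\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.7cm]{geometry}
\usepackage[square,numbers]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\bbE}{\mathbb E}
\newcommand{\bbF}{\mathbb F}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbY}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cY}{\mathcal Y}
\newcommand{\dd}{\mathrm d}
\newcommand{\de}{\mathrm e}
\newcommand{\di}{\mathrm i}
\newcommand{\dC}{\mathrm C}
\newcommand{\dD}{\mathrm D}
\newcommand{\dL}{\mathrm L}
\newcommand{\oB}{\overline B}
\newcommand{\EY}{\mathbb E^{\mathcal Y}}
\newcommand{\ind}{\mathbf 1}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
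\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[The Zakai Equation of a Singularly Controlled Diffusion]{Short Proofs for the Zakai Equation of a Singularly Controlled Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper revisits the filtering problem of Calvia and Ferrari, in which a diffusion with Lipschitz coefficients is displaced by an observation-adapted process $\nu$ whose total variation is bounded by a constant. We give short, self-contained proofs of their main theorems. For an observation drift of linear growth and an initial law with a finite second moment, the Zakai equation is obtained by conditioning It\^o's formula once. If, in addition, the coefficients are bounded and the initial law has a square-integrable density, a single energy identity shows that the unnormalized filter is the only adapted c\`adl\`ag solution in finite positive measures, and that it has a density which is c\`adl\`ag in the norm of $\dL^2$. The process $\nu$ drops out of this identity, because its terms only rotate the phase of the Fourier transform. Two of the original hypotheses are not needed: the finite third moment, and the non-accumulation of the jump times of $\nu$.
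\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Stochastic filtering; singular control; Zakai equation; uniqueness; Fourier transform.

\smallskip

\noindent\textbf{AMS 2020:} 93E11, 60G35, 60H15.

\section{Introduction}

This paper concerns the estimation, over a finite horizon $[0,T]$, of a hidden signal $X$ from a noisy observation $Y$, when the observer can push the signal. The system is
\begin{equation}\label{eq:intro}
\left\{
\begin{aligned}
\dd X_t &= b(t,X_t)\,\dd t+\sigma(t,X_t)\,\dd W_t+\dd\nu_t, & X_{0^-}&\sim\xi,\\
\dd Y_t &= h(t,X_t)\,\dd t+\gamma(t)\,\dd B_t, & Y_0&=y.
\end{aligned}
\right.
\end{equation}
The Brownian motions $W$ and $B$ are independent, and the cumulative push $\nu$ is adapted to the observation. Its total variation is bounded by a constant, but it may have a singular continuous part and a dense set of jump times. One wants an equation for the conditional law of $X_t$, and one wants that equation to determine the law. Both facts are needed before the filter can serve as the state of a singular control problem.

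For $\nu=0$ these questions are classical; see the books of \citet{BC} and \citet{Xiong}. Derivations of the filtering equations under weak integrability conditions are given by \citet{CCC} and, for jump diffusions, by \citet{GG}. Square-integrable densities and uniqueness for bounded Lipschitz coefficients, without ellipticity, were obtained by \citet{KX}. Their method was extended by \citet{DGG}, who construct weakly c\`adl\`ag $\dL^p$ densities for jump diffusions. Recently, \citet{XXY} treated coefficients that depend on an observation-adapted input, and proved uniqueness by duality with a backward stochastic PDE.

The system \eqref{eq:intro} was studied by \citet{CF}. They derive the Zakai and Kushner--Stratonovich equations when $\xi$ has a finite third moment \citep[Theorems~3.4 and~3.6]{CF}. They then prove uniqueness and the existence of an $\dL^2$ density, assuming also that the coefficients are bounded, that $\xi$ has an $\dL^2$ density, and that the jump times of $\nu$ do not accumulate \citep[Theorems~4.6 and~4.7]{CF}. The case of accumulating jumps is left open there. Our purpose is to give simpler proofs of these theorems. The proofs use neither the third moment nor the condition on the jump times.

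\subsection{Methodology and main results}

Theorem~\ref{th:zakai} gives the Zakai equation for Lipschitz $b$ and $\sigma$, for $h$ of linear growth, and for $\xi$ with a finite second moment. Theorem~\ref{th:KS} is its normalized form. We realize conditioning on the whole observation as integration over the paths of the signal and of the likelihood, in the spirit of \citet{KS}. In this integration $\nu$ is a fixed function, so its terms are handled by the ordinary Fubini theorem. The regularization of the likelihood, the time changes and the term-by-term limits of \citep{CF} are then unnecessary.

What makes this possible is that the likelihood has an integrable supremum. Deducing this from an entropy bound is an idea we take from \citep{CCC}. It is also used in \citep[Section~2]{XXY}, together with moment bounds under truncated changes of measure like those in our appendix. Lemma~\ref{lem:proj} is a first-moment form of a standard projection lemma; compare \citep[Lemma~3.21]{BC} and \citep[Theorem~3.2]{GG}.

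Theorem~\ref{th:unique} gives uniqueness and a density that is c\`adl\`ag in the $\dL^2$ norm, when moreover $b,\sigma,h$ are bounded and $\xi$ has an $\dL^2$ density. We test the equation against $\de^{\di\theta\cdot x}$. The terms containing $\nu$, jumps included, rotate this Fourier coefficient and so vanish from the equation for its squared modulus. Integration in $\theta$ against a Gaussian weight gives one identity, from which we read off the density, uniqueness and path regularity. There is no need for a separate treatment of continuous $\nu$, an induction over jumps, a Gronwall lemma with a random clock, or the smoothing estimates that \citep{CF} imports from \citep[Lemmas~6.10 and~6.11]{Xiong}.

The Gaussian-smoothed norm, and the plan of estimating first positive solutions and then their differences, are due to \citet{KX}. The estimate that we obtain by completing a square is a Fourier form of theirs; see also \citep[Lemma~4.1]{DGG}. We prove it in full. What we add to their scheme is the exact cancellation of $\nu$, and a monotone convergence argument for continuity of the norm.

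Section~\ref{sec:model} sets up the model, Section~\ref{sec:zakai} derives the filtering equations, and Section~\ref{sec:unique} proves uniqueness. Appendix~\ref{app} contains the bound on the likelihood.

\subsection{Notation}

We write $\abs{\cdot}$ for Euclidean and Frobenius norms, $A^\top$ for a transpose, and $\phi_t$ for $\phi(t,\cdot)$. The class $\dC^{1,2}_b$ consists of the bounded continuous functions on $[0,T]\times\R^m$ whose derivatives $\partial_t$, $\dD_x$, $\dD_x^2$ are bounded and continuous, and $H\coloneqq\dL^2(\R^m)$. The space $\cM_+$ of finite positive measures on $\R^m$ carries the topology of weak convergence. For a signed measure $\mu$, we denote by $\abs\mu$ its total variation measure and put $\mu(f)\coloneqq\int f\,\dd\mu$. For a c\`adl\`ag process $Z$ we put $Z^*\coloneqq\sup_{t\le T}\abs{Z_t}$ and $\Delta Z_t\coloneqq Z_t-Z_{t^-}$. Integrals $\int_0^t$ and sums $\sum_{s\le t}$ range over $[0,t]$.

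Besides the theorems of It\^o, Girsanov and Plancherel, we use the following textbook facts; see \citep[Chapters~II and~IV]{RY} and \citep[Chapter~IV]{Protter}.
\begin{itemize}[leftmargin=2em]
\item \emph{Burkholder--Davis--Gundy (BDG).} For a continuous local martingale $M$ with $M_0=0$, the quantities $\bbE M^*$ and $\bbE\langle M\rangle_T^{1/2}$ are comparable up to universal constants.
\item \emph{Maximal inequalities.} A continuous non-negative supermartingale $M$ satisfies $\bbP(M^*>k)\le\bbE M_0/k$. If it is a martingale, then $\bbE M^*\le\frac{\de}{\de-1}(1+\bbE[M_T\log^+M_T])$.
\item \emph{Stochastic Fubini.} For bounded, jointly measurable predictable integrands, a Brownian integral commutes with integration of a parameter against a finite measure.
\end{itemize}

\section{Model formulation}\label{sec:model}

We use the reference probability formulation of \citep{CF}. Let $(\Omega,\cF,\bbF=(\cF_t)_{t\le T},\bbP)$ satisfy the usual conditions and carry an $\bbF$-Brownian motion $(W,\oB)$ in $\R^d\times\R^n$. Let $X_{0^-}$ be $\cF_0$-measurable, with law $\xi$ on $\R^m$. Given a square-integrable $\gamma\colon[0,T]\to\R^{n\times n}$ with symmetric, uniformly positive definite values, put $Y_t\coloneqq y+\int_0^t\gamma(s)\,\dd\oB_s$. Since $\gamma^{-1}$ is bounded, $Y$ and $\oB$ generate the same completed filtration $\bbY=(\cY_t)_{t\le T}$. We write $\cY\coloneqq\cY_T$.

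\begin{assumption}\label{hyp:main}
\mbox{}
\begin{enumerate}[label=(\roman*)]
\item The functions $b,\sigma,h$ on $[0,T]\times\R^m$, with values in $\R^m$, $\R^{m\times d}$, $\R^n$, are Borel. For a constant $L$ and all $t,x,x'$,
\begin{gather*}
\abs{b_t(x)-b_t(x')}+\abs{\sigma_t(x)-\sigma_t(x')}\le L\abs{x-x'},\\
\abs{b_t(x)}+\abs{\sigma_t(x)}+\abs{h_t(x)}\le L(1+\abs x).
\end{gather*}
\item The law $\xi$ has a finite second moment.
\item The $\R^m$-valued process $\nu$ is c\`adl\`ag and $\bbY$-adapted, with $\nu_{0^-}=0$. Its total variation on $[0,T]$, the jump at $0$ included, is at most a constant $K$.
\end{enumerate}
\end{assumption}

The signal is the unique strong solution of
\begin{equation}\label{eq:X}
X_t=X_{0^-}+\int_0^tb_s(X_s)\,\dd s+\int_0^t\sigma_s(X_s)\,\dd W_s+\nu_t.
\end{equation}
With $g_t\coloneqq\gamma^{-1}(t)h_t$, which also has linear growth, the likelihood is
\begin{equation}\label{eq:eta}
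\eta_t\coloneqq\exp\Bigl\{\int_0^tg_s(X_s)\cdot\dd\oB_s-\frac12\int_0^t\abs{g_s(X_s)}^2\,\dd s\Bigr\}.
\end{equation}
Proposition~\ref{prop:eta} shows that $\eta$ is a martingale and that
\begin{equation}\label{eq:bounds}
\bbE\,\eta^*<\infty,\qquad\bbE\int_0^T\eta_s(1+\abs{X_s}^2)\,\dd s<\infty.
\end{equation}
Under $\widetilde\bbP\coloneqq\eta_T\cdot\bbP$, the pair $(X,Y)$ solves \eqref{eq:intro} with the Brownian motion $B\coloneqq\oB-\int_0^\cdot g_s(X_s)\,\dd s$.

\section{The Zakai and Kushner--Stratonovich equations}\label{sec:zakai}

The filter and the unnormalized filter are given, for bounded Borel $f$, by
\[
\pi_t(f)\coloneqq\widetilde\bbE[f(X_t)\mid\cY_t],\qquad\rho_t(f)\coloneqq\bbE[\eta_tf(X_t)\mid\cY_t].
\]
Bayes' formula gives $\pi_t=\rho_t/\rho_t(1)$. We begin by choosing a convenient version of $\rho$. The $\sigma$-algebra $\cY$ is generated by $\cY_t$ and the increments of $\oB$ after $t$, and these increments are independent of $\cF_t$. Hence
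\begin{equation}\label{eq:future}
\bbE[Z\mid\cY]=\bbE[Z\mid\cY_t]\qquad\text{for integrable $\cF_t$-measurable $Z$.}
\end{equation}

The random element $\Xi\coloneqq(X_{0^-},X,\eta)$ takes values in a Polish space, with $X$ in the c\`adl\`ag paths and $\eta$ in the strictly positive continuous paths. It therefore has a regular conditional law $Q$ given $\cY$. Whenever $F$ is measurable and $F(\nu,\Xi)$ is integrable,
\[
\EY[F(\nu,\Xi)](\omega)\coloneqq\int F(\nu(\omega),z)\,Q(\omega,\dd z)
\]
is a version of $\bbE[F(\nu,\Xi)\mid\cY]$; see \citep[Theorems~6.3 and~6.4]{Kallenberg}. For fixed $\omega$, then, $\EY$ is an ordinary integral in which the path of $\nu$ is held fixed.

By \eqref{eq:future}, we may take $\rho_t(f)=\EY[\eta_tf(X_t)]$, and this process is $\bbY$-adapted. Outside one null set we have $\EY\eta^*<\infty$. There, dominated convergence shows that $\rho$ is c\`adl\`ag in $\cM_+$, with
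\begin{equation}\label{eq:left}
\rho_{t^-}(f)=\EY[\eta_tf(X_{t^-})]\qquad\text{for all $t$ and all bounded continuous $f$.}
\end{equation}
At $t=0$ this agrees with the convention $\rho_{0^-}\coloneqq\xi$, because $X_{0^-}$ is independent of $\cY$.

The next lemma deals with Brownian integrals. Put $N(\Psi)\coloneqq\bbE\bigl[(\int_0^T\abs{\Psi_s}^2\,\dd s)^{1/2}\bigr]$.

\begin{lemma}\label{lem:proj}
Let $\Psi$ be a real $\bbF$-progressive process with $N(\Psi)<\infty$. Let $\Psi'$ be $\bbY$-progressive, with $\Psi'_s=\bbE[\Psi_s\mid\cY]$ for almost every $s$. Then $N(\Psi')\le N(\Psi)$ and, for every $t$ and all components $\oB^i$, $W^j$,
\[
\bbE\Bigl[\int_0^t\Psi_s\,\dd\oB^i_s\Bigm|\cY\Bigr]=\int_0^t\Psi'_s\,\dd\oB^i_s,\qquad
\bbE\Bigl[\int_0^t\Psi_s\,\dd W^j_s\Bigm|\cY\Bigr]=0.
\]
\end{lemma}

\begin{proof}
By Fubini's theorem, $\Psi'$ is the conditional expectation of the $\dL^2(0,T)$-valued variable $\Psi$. So $N(\Psi')\le N(\Psi)$ is Jensen's inequality.

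Suppose $\Psi=Z\ind_{(u,v]}$, with $Z$ bounded and $\cF_u$-measurable. The first identity holds because $\oB$ is $\cY$-measurable and $\bbE[Z\mid\cY]$ is $\cY_u$-measurable, by \eqref{eq:future}. The second holds because the increments of $W$ after $u$ are independent of $\cF_u\vee\cY$. Such processes span an $N$-dense subspace: truncate $\Psi$, then approximate in $\dL^2(\dd s\otimes\dd\bbP)$. By BDG and the inequality just proved, both sides of each identity are continuous from the norm $N$ to $\dL^1(\bbP)$.
\end{proof}

For $\phi\in\dC^{1,2}_b$ define
\begin{align*}
\cA_s\phi&\coloneqq\partial_s\phi_s+b_s\cdot\dD_x\phi_s+\tfrac12\tr(\sigma_s\sigma_s^\top\dD_x^2\phi_s),\\
\cJ_s\phi&\coloneqq\phi_s(\cdot+\Delta\nu_s)-\phi_s-\dD_x\phi_s\cdot\Delta\nu_s.
\end{align*}

\begin{theorem}\label{th:zakai}
Let Assumption~\ref{hyp:main} hold and let $\phi\in\dC^{1,2}_b$. Then, almost surely, for all $t\in[0,T]$,
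\begin{equation}\label{eq:zakai}
\begin{split}
\rho_t(\phi_t)=\xi(\phi_0)&+\int_0^t\rho_s(\cA_s\phi)\,\dd s+\int_0^t\rho_{s^-}(\dD_x\phi_s)\cdot\dd\nu_s+\sum_{s\le t}\rho_{s^-}(\cJ_s\phi)\\
&+\int_0^t\rho_s(\phi_sg_s)\cdot\dd\oB_s.
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1. (It\^o's formula)} Since $\Delta X=\Delta\nu$, and $\eta$ is continuous and orthogonal to $W$,
\begin{equation}\label{eq:ito}
\begin{split}
\eta_t\phi_t(X_t)={}&\phi_0(X_{0^-})+\int_0^t\eta_s\,\cA_s\phi(X_s)\,\dd s\\
&+\int_0^t\eta_s\,\dD_x\phi_s(X_{s^-})\cdot\dd\nu_s+\sum_{s\le t}\eta_s\,\cJ_s\phi(X_{s^-})\\
&+\int_0^t\eta_s(\phi_sg_s)(X_s)\cdot\dd\oB_s+\int_0^t\eta_s(\sigma_s^\top\dD_x\phi_s)(X_s)\cdot\dd W_s.
\end{split}
\end{equation}

\noindent\textbf{Step 2. (Integrability)} For a constant $c$ we have $\abs{\cA_s\phi(x)}\le c(1+\abs x^2)$, $\abs{\dD_x\phi}\le c$ and $\abs{\cJ_s\phi}\le c\abs{\Delta\nu_s}$. By \eqref{eq:bounds}, the $\dd s$-integral has integrable total variation. So do the two terms on the second line, whose variations are at most $cK\eta^*$.

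The $\oB$-integral equals $\int_0^t\phi_s(X_s)\,\dd\eta_s$, so its quadratic variation is at most $\sup\abs\phi^2\langle\eta\rangle$. By BDG and \eqref{eq:bounds}, its supremum is integrable. The supremum of the left side of \eqref{eq:ito} is integrable too. By subtraction, the same is true of the $W$-integral. Applying BDG again, we see that both Brownian integrands have finite norm $N$.

\smallskip

\noindent\textbf{Step 3. (Conditioning)} Fix $t$ and condition \eqref{eq:ito} on $\cY$. On the first two lines, Fubini's theorem moves $\EY$ inside the integrals and the sum. By \eqref{eq:left}, this gives the first line of \eqref{eq:zakai}. By Lemma~\ref{lem:proj}, the third line of \eqref{eq:ito} gives the stochastic integral in \eqref{eq:zakai}, which in particular is well defined. Both sides of \eqref{eq:zakai} are c\`adl\`ag, so one null set serves for all $t$.
\end{proof}

\begin{theorem}\label{th:KS}
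Let Assumption~\ref{hyp:main} hold, let $\phi\in\dC^{1,2}_b$, and put $I_t\coloneqq\oB_t-\int_0^t\pi_s(g_s)\,\dd s$. Then, almost surely, for all $t\in[0,T]$,
\begin{align*}
\pi_t(\phi_t)=\xi(\phi_0)&+\int_0^t\pi_s(\cA_s\phi)\,\dd s+\int_0^t\pi_{s^-}(\dD_x\phi_s)\cdot\dd\nu_s+\sum_{s\le t}\pi_{s^-}(\cJ_s\phi)\\
&+\int_0^t\bigl\{\pi_s(\phi_sg_s)-\pi_s(\phi_s)\pi_s(g_s)\bigr\}\cdot\dd I_s.
\end{align*}
\end{theorem}

\begin{proof}
The mass $\rho_t(1)=\EY\eta_t$ is continuous and strictly positive. By \eqref{eq:zakai}, it satisfies $\dd\rho_t(1)=\rho_t(1)\,\pi_t(g_t)\cdot\dd\oB_t$. Hence $\dd(\rho_t(1)^{-1})=-\rho_t(1)^{-1}\pi_t(g_t)\cdot\dd I_t$. The claim is the product rule for $\rho_t(\phi_t)\,\rho_t(1)^{-1}$, in which the covariation term is $-\pi_t(\phi_tg_t)\cdot\pi_t(g_t)\,\dd t$.
\end{proof}

\section{Uniqueness and density for the Zakai equation}\label{sec:unique}

In this section we add the boundedness hypothesis of \citep[Assumption~4.1]{CF}.

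\begin{assumption}\label{hyp:bdd}
The functions $b$, $\sigma$ and $h$, and hence $g$, are bounded.
\end{assumption}

A \emph{solution} is a $\bbY$-adapted, c\`adl\`ag, $\cM_+$-valued process $\zeta$, with $\zeta_{0^-}=\xi$, that satisfies \eqref{eq:zakai} in place of $\rho$ for every $\phi\in\dC^{1,2}_b$. It is not required to have moments or a density.

For $\theta\in\R^m$ and $\epsilon\ge0$, put $e_\theta(x)\coloneqq\de^{\di\theta\cdot x}$ and $\lambda_\epsilon(\dd\theta)\coloneqq(2\pi)^{-m}\de^{-\epsilon\abs\theta^2/2}\,\dd\theta$. For a finite signed measure $\mu$, let
\[
\norm\mu_\epsilon^2\coloneqq\int\abs{\mu(e_\theta)}^2\,\lambda_\epsilon(\dd\theta).
\]
Then $\norm\mu_\epsilon\uparrow\norm\mu_0$ as $\epsilon\downarrow0$. By Plancherel's theorem, $\norm\mu_0$ is finite exactly when $\mu$ has a density in $H$, and it is then the norm of that density. In particular, $\norm{\,\abs\mu\,}_0=\norm\mu_0$. For $\epsilon>0$, the Gaussian density
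\[
\psi_\epsilon(z)\coloneqq(2\pi\epsilon)^{-m/2}\de^{-\abs z^2/(2\epsilon)}=\int e_\theta(z)\,\lambda_\epsilon(\dd\theta)
\]
gives a second expression,
\begin{equation}\label{eq:kernel}
\norm\mu_\epsilon^2=\iint\psi_\epsilon(x-x')\,\mu(\dd x)\,\mu(\dd x').
\end{equation}

\begin{proposition}\label{prop:energy}
Let Assumptions~\ref{hyp:main} and~\ref{hyp:bdd} hold. Let $\mu$ be a solution or a difference of two solutions, and let $\epsilon>0$. Almost surely, for all $t\in[0,T]$, the measure $\mu_t$ is the translate of $\mu_{t^-}$ by $\Delta\nu_t$, and
\begin{equation}\label{eq:energy}
\norm{\mu_t}_\epsilon^2+\int_0^tS^\epsilon_s\,\dd s=\norm{\mu_{0^-}}_\epsilon^2+\int_0^tR^\epsilon_s\,\dd s+\int_0^tG^\epsilon_s\cdot\dd\oB_s.
\end{equation}
Here
\begin{equation}\label{eq:SG}
S^\epsilon_s\coloneqq\int\abs{\mu_s(e_\theta\,\sigma_s^\top\theta)}^2\,\lambda_\epsilon(\dd\theta),\qquad
G^\epsilon_s\coloneqq2\re\int\overline{\mu_s(e_\theta)}\,\mu_s(e_\theta g_s)\,\lambda_\epsilon(\dd\theta),
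\end{equation}
and $R^\epsilon$ is a progressive process with
\begin{equation}\label{eq:R}
\abs{R^\epsilon_s}\le C\,\norm{\,\abs{\mu_s}\,}_\epsilon^2\le C\,\norm{\mu_s}_0^2.
\end{equation}
The constant $C$ depends only on $m$, $L$ and $\sup\abs g$.
\end{proposition}

\begin{proof}
\textbf{Step 1. (Cancellation of $\nu$)} Fix $\theta$ and put $f_t\coloneqq\mu_t(e_\theta)$. Let $\nu^c$ be the continuous part of $\nu$. Equation \eqref{eq:zakai}, applied to the real and imaginary parts of $e_\theta$, reads
\[
f_t=f_{0^-}+\int_0^t\alpha_s\,\dd s+\int_0^t\beta_s\cdot\dd\oB_s+\di\int_0^tf_{s^-}\,\theta\cdot\dd\nu^c_s+\sum_{s\le t}f_{s^-}\bigl(\de^{\di\theta\cdot\Delta\nu_s}-1\bigr),
\]
where
\[
\alpha_s\coloneqq\mu_s\bigl(e_\theta\,[\di\theta\cdot b_s-\tfrac12\abs{\sigma_s^\top\theta}^2]\bigr),\qquad\beta_s\coloneqq\mu_s(e_\theta g_s).
\]
Thus $f_t=\de^{\di\theta\cdot\Delta\nu_t}f_{t^-}$ for all $t$. Outside one null set this holds for all rational $\theta$, and then for all $\theta$ by continuity. This proves the statement on translates.

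Now apply It\^o's formula to $\abs f^2$. The jumps leave $\abs f$ unchanged, and the $\nu^c$-term is $2\re(\di\abs{f_{s^-}}^2)\,\theta\cdot\dd\nu_s^c=0$. Therefore
\begin{equation}\label{eq:modulus}
\abs{f_t}^2=\abs{f_{0^-}}^2+\int_0^t\bigl[2\re(\bar f_s\alpha_s)+\abs{\beta_s}^2\bigr]\dd s+\int_0^t2\re(\bar f_s\beta_s)\cdot\dd\oB_s.
\end{equation}

\noindent\textbf{Step 2. (Completing the square)} Omit the time index, and write $z\coloneqq x-x'$, $\delta b\coloneqq b(x)-b(x')$ and $\delta\sigma\coloneqq\sigma(x)-\sigma(x')$. Expanding each product as a double integral gives
\begin{multline*}
2\re(\bar f\alpha)+\abs\beta^2+\abs{\mu(e_\theta\,\sigma^\top\theta)}^2\\
=\iint e_\theta(z)\Bigl[\di\theta\cdot\delta b-\tfrac12\abs{\delta\sigma^\top\theta}^2+g(x)\cdot g(x')\Bigr]\mu(\dd x)\,\mu(\dd x').
\end{multline*}
Insert this in \eqref{eq:modulus} and integrate against $\lambda_\epsilon$. To justify the exchange of integrals, stop when the mass of one of the solutions reaches a level $k$; the masses are continuous, by Step~1 with $\theta=0$. Up to that time the Brownian integrand is bounded, and the other terms are bounded by a multiple of $1+\abs\theta^2$. So the stochastic and ordinary Fubini theorems apply. We obtain \eqref{eq:energy}, for all $t$ at once since both sides are c\`adl\`ag, with
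\[
R^\epsilon=\iint\Bigl[\delta b\cdot\dD\psi_\epsilon(z)+\tfrac12\tr\bigl(\delta\sigma\,\delta\sigma^\top\dD^2\psi_\epsilon(z)\bigr)+g(x)\cdot g(x')\,\psi_\epsilon(z)\Bigr]\mu(\dd x)\,\mu(\dd x').
\]

\noindent\textbf{Step 3. (The remainder)} The last bracket equals
\[
\Bigl[-\frac{\delta b\cdot z}{\epsilon}+\frac{\abs{\delta\sigma^\top z}^2}{2\epsilon^2}-\frac{\abs{\delta\sigma}^2}{2\epsilon}+g(x)\cdot g(x')\Bigr]\psi_\epsilon(z).
\]
Since $\abs{\delta b},\abs{\delta\sigma}\le L\abs z$, its absolute value is at most a constant times $(1+\abs z^2/\epsilon)^2\psi_\epsilon(z)$. This is at most $C\psi_{2\epsilon}(z)$, because $\psi_\epsilon(z)=2^{m/2}\de^{-\abs z^2/(4\epsilon)}\psi_{2\epsilon}(z)$. By \eqref{eq:kernel}, $\abs{R^\epsilon}\le C\norm{\,\abs\mu\,}_{2\epsilon}^2$. Monotonicity of the norms in $\epsilon$ gives \eqref{eq:R}.
\end{proof}

\begin{theorem}\label{th:unique}
Let Assumptions~\ref{hyp:main} and~\ref{hyp:bdd} hold, and let $\xi$ have a density $p_{0^-}\in H$. Then, up to indistinguishability, $\rho$ is the only $\bbY$-adapted, c\`adl\`ag, $\cM_+$-valued solution of \eqref{eq:zakai}.

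Moreover, there is a $\bbY$-adapted process $p$, c\`adl\`ag for the norm of $H$, such that almost surely, for all $t\in[0,T]$,
\[
\rho_t(\dd x)=p_t(x)\,\dd x,\qquad p_t=p_{t^-}(\cdot-\Delta\nu_t).
\]
It satisfies $\bbE\norm{p_t}_H^2\le\de^{Ct}\norm{p_{0^-}}_H^2$, with $C$ as in Proposition~\ref{prop:energy}. If $\nu$ is continuous, so is $p$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:zakai}, $\rho$ is a solution.

\smallskip

\noindent\textbf{Step 1. (Density)} Let $\zeta$ be any solution. Since $\abs{\zeta_t}=\zeta_t$ and $S^\epsilon\ge0$, formulas \eqref{eq:energy} and \eqref{eq:R} show that $\de^{-Ct}\norm{\zeta_t}_\epsilon^2$ is a continuous non-negative local supermartingale. It starts from $\norm\xi_\epsilon^2\le\norm\xi_0^2$, and it is a supermartingale by Fatou's lemma. Take expectations, apply the maximal inequality, and let $\epsilon\downarrow0$. By monotone convergence,
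\begin{equation}\label{eq:apriori}
\bbE\norm{\zeta_t}_0^2\le\de^{Ct}\norm\xi_0^2,\qquad
\bbP\Bigl(\sup_{t\le T}\norm{\zeta_t}_0^2>k\Bigr)\le\frac{\de^{CT}\norm\xi_0^2}{k}\quad(k>0).
\end{equation}
So, almost surely, every $\zeta_t$ has a density, and these densities are bounded in $H$. Let $p_t$ be the density of $\rho_t$. It is $\cY_t$-measurable, because $H$ is separable and $\langle p_t,f\rangle_H=\rho_t(f)$ for continuous $f$ with compact support.

\smallskip

\noindent\textbf{Step 2. (Uniqueness)} Apply \eqref{eq:energy} to $\mu\coloneqq\zeta-\rho$, for which $\mu_{0^-}=0$. Localize the stochastic integral, take expectations, and use \eqref{eq:R} and Fatou's lemma. This gives
\[
\bbE\norm{\mu_t}_\epsilon^2\le C\int_0^t\bbE\norm{\mu_s}_0^2\,\dd s.
\]
Let $\epsilon\downarrow0$. The function $t\mapsto\bbE\norm{\mu_t}_0^2$ is bounded by \eqref{eq:apriori}, so it vanishes by Gronwall's lemma. Since $\zeta$ and $\rho$ are c\`adl\`ag, they are indistinguishable.

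\smallskip

\noindent\textbf{Step 3. (Path regularity)} We first show that $t\mapsto\norm{p_t}_H$ is continuous. Take $\mu=\rho$ in \eqref{eq:energy}, and define $S^0$ and $G^0$ by \eqref{eq:SG} with $\epsilon=0$. By Plancherel's theorem, the Cauchy--Schwarz inequality and dominated convergence,
\[
\abs{G_s^\epsilon}\le2\sup\abs g\,\sup_{t\le T}\norm{p_t}_H^2<\infty,\qquad G^\epsilon_s\to G^0_s\quad\text{as }\epsilon\downarrow0.
\]
Hence $\int_0^T\abs{G^\epsilon_s-G^0_s}^2\,\dd s\to0$ almost surely. The stochastic integrals in \eqref{eq:energy} therefore converge uniformly in probability to the continuous process $M\coloneqq\int_0^\cdot G^0_s\cdot\dd\oB_s$. Along a sequence $\epsilon\downarrow0$ they converge uniformly, almost surely.

Also $S^\epsilon\uparrow S^0$ and $\abs{R^\epsilon_s}\le C\norm{p_s}_H^2$. Monotone convergence in \eqref{eq:energy} at time $T$ shows that $\int_0^TS^0_r\,\dd r<\infty$. Subtracting \eqref{eq:energy} at two times and passing to the limit, we get, almost surely for all $s<t$,
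\[
\Bigl|\,\norm{p_t}_H^2-\norm{p_s}_H^2\Bigr|\le\int_s^t\bigl(S^0_r+C\norm{p_r}_H^2\bigr)\dd r+\abs{M_t-M_s}.
\]
This proves that the norm is continuous.

Since $\rho$ is c\`adl\`ag and $p$ is bounded in $H$, the path $p$ is c\`adl\`ag for the weak topology of $H$. Its weak left limit $p_{t^-}$ is the density of $\rho_{t^-}$. By Proposition~\ref{prop:energy}, $p_t=p_{t^-}(\cdot-\Delta\nu_t)$, so that $\norm{p_{t^-}}_H=\norm{p_t}_H$. Thus, as $s$ tends to $t$ from either side, $p_s$ converges weakly and its norm converges to the norm of the limit. In a Hilbert space this implies convergence in norm.
\end{proof}

\begin{remark}
The constant $C$ does not involve $\nu$ or $K$. The bound on $\bbE\norm{p_t}_H^2$ is therefore the same for all admissible controls and all fuel levels. In this section $K$ is used only through Section~\ref{sec:zakai}, to know that $\rho$ is a solution.
\end{remark}

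\appendix

\section{A technical result}\label{app}

\begin{proposition}\label{prop:eta}
Under Assumption~\ref{hyp:main}, the process $\eta$ is a $(\bbP,\bbF)$-martingale and \eqref{eq:bounds} holds.
\end{proposition}

\begin{proof}
Let $\bbP'$ be any probability equivalent to $\bbP$ under which $W$ is an $\bbF$-Brownian motion and $X_{0^-}$ has law $\xi$. Put $\tau_j\coloneqq\inf\{t:\abs{X_t}\ge j\}$ and $u_j(t)\coloneqq\bbE'\sup_{s\le t\wedge\tau_j}\abs{X_s}^2$. Since $\nu^*\le K$, equation \eqref{eq:X}, linear growth and Doob's $\dL^2$ inequality give
\[
u_j(t)\le c+c\,\bbE'\int_0^{t\wedge\tau_j}\abs{X_s}^2\,\dd s\le c+c\int_0^tu_j(s)\,\dd s.
\]
Here $c$ depends on neither $j$ nor $\bbP'$, and the middle term is at most $c+cTj^2$. By Gronwall's lemma and monotone convergence,
\begin{equation}\label{eq:moment}
\bbE'(X^*)^2\le\kappa\coloneqq c\,\de^{cT}.
\end{equation}

Define $\eta^k$ by \eqref{eq:eta}, with $g$ replaced by the bounded function $g\ind_{\{\abs x\le k\}}$. It is a martingale, and by Girsanov's theorem \eqref{eq:moment} applies to $\bbP^k\coloneqq\eta^k_T\cdot\bbP$. Since $\eta_T=\eta_T^k$ on $\{X^*\le k\}$,
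\[
\bbE\,\eta_T\ge\bbP^k(X^*\le k)\ge1-\kappa/k^2.
\]
Letting $k\to\infty$ shows that the positive local martingale $\eta$ is a martingale. Hence \eqref{eq:moment} applies to $\widetilde\bbP$ as well. This gives the second bound in \eqref{eq:bounds}, because $\bbE[\eta_s\abs{X_s}^2]=\widetilde\bbE\abs{X_s}^2$. It also shows that
\[
\log\eta_T=\int_0^Tg_s(X_s)\cdot\dd B_s+\frac12\int_0^T\abs{g_s(X_s)}^2\,\dd s
\]
is $\widetilde\bbP$-integrable. In other words, $\bbE[\eta_T\abs{\log\eta_T}]<\infty$. Doob's $L\log L$ inequality now gives $\bbE\,\eta^*<\infty$.
\end{proof}

\end{document}
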